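\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Capacity-Distortion Theorems\\ for Joint Identification and Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint identification (ID) and sensing, a receiver tests whether a particular message was sent, while the sender estimates the channel state from noiseless feedback. Labidi, Zhao, Deppe and Boche gave the deterministic and randomized ID capacity-distortion functions for finite memoryless channels with i.i.d.\ states unknown to both terminals. We prove both formulas by one short argument whose only limit theorem is the weak law of large numbers. The main step is a moment computation that lets the terminals hash the channel output as it is, without typical sets, randomness extraction or a Chernoff--Hoeffding bound. No channel coding theorem is used. We assume that the admissible inputs do not all give the same output distribution, since otherwise identification is impossible. The deterministic formula concerns codes in which every transmitted letter meets the distortion bound, as in the original converse. We show that it can fail if only the expected or the average distortion is bounded, and we determine the capacity in those cases too.
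\end{abstract}

\section{Introduction}

In the identification (ID) problem of Ahlswede and Dueck \cite{AD}, the receiver has one message in mind and must decide whether it is the one that was sent. With randomized encoding, a discrete memoryless channel (DMC) supports doubly exponentially many such messages. With noiseless feedback the channel output becomes common randomness, and its entropy determines the ID capacity of any DMC with positive transmission capacity \cite{ADf}. The optimal scheme has two phases. The terminals first observe a long output word $U$. The sender then transmits a short \emph{color} $F_i(U)$, where the function $F_i$ belongs to the message $i$.

Feedback also allows the sender to estimate a random channel state. Kobayashi, Caire and Kramer \cite{KCK} studied the resulting tradeoff for message transmission. Labidi, Zhao, Deppe and Boche \cite{LZDB} studied it for identification and gave formulas for the deterministic and the randomized capacity-distortion function \cite[Theorems 11 and 12]{LZDB}. Their proofs follow \cite{ADf}. The direct parts use type classes, Hoeffding's inequality and a transmission code of length $\lceil\sqrt n\rceil$. The converses use a variance bound for a martingale.

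The difficulty in the direct part is that $U$ is not uniform, while doubly exponentially many pairs of colorings must all rarely agree at $U$. Recent proofs deal with this in two ways. Gholamian et al.\ first convert $U$ into an almost uniform variable. They then apply Hoeffding's inequality \cite{Gsec} or, following Venkatesan and Anantharam \cite{VA}, use an array with large Hamming distances \cite{Gits}. Mross, Deppe and Jorswieck \cite{MDJ}, who have no distortion constraint, discard the likely values of $U$ and apply a Chernoff-type bound for weighted sums. These papers also treat secrecy, simultaneous transmission and second-order rates, respectively, which we do not. Explicit colorings were given by Ahlswede and Verboven \cite{AV}.

We remove both the preprocessing of $U$ and the tail inequality. Lemma~\ref{lem:color} says that if $U$ is unlikely to be guessed in $K$ attempts, then there are $2^K$ good colorings. Its proof draws $K$ independent copies of $U$ and notes that each copy is probably new. A constant number of colors suffices, so the color can be sent by repetition in a constant number of channel uses. One argument covers deterministic and randomized encoders.

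The other ingredients are known. The two-phase scheme, random colorings and the counting of trimmed decoding sets come from \cite{ADf}, and a constant number of colors is used in \cite{VA,Gits}. Controlling a sum by sampling its indices is a familiar way to prove concentration bounds; see Impagliazzo and Kabanets \cite{IK}. Our converse is Ahlswede's entropy method for weak converses \cite{GTIT}, which we prove in full. It suits the sensing problem because the output entropy and the expected distortion are both controlled by the marginal laws of the inputs. In particular, it does not need the assumption of \cite[Lemma 23]{LZDB} that the encoder randomizes independently at different times.

For deterministic codes it matters whether the distortion bound holds for every transmitted letter or only in expectation. The converse in \cite{LZDB} uses the first condition, although the definition there is phrased with an expectation. We prove the formula under the first condition and show that it is false in general under the second. We also find the deterministic capacity under the second condition and under an average distortion constraint, for which the converse was left open in \cite{LZDB}.

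\textit{Outline:} Section~\ref{sec:model} states the model and the two theorems. Section~\ref{sec:proof} contains their entire proof. Section~\ref{sec:avg}, which is not needed for that proof, treats the weaker distortion constraints. Section~\ref{sec:concl} concludes.

\textit{Notation:} Logarithms are to base $2$, $H$ is the Shannon entropy, and $[M]=\{1,\dots,M\}$. The set of distributions on $\X$ is $\cP(\X)$, and $\delta_x$ is the point mass at $x$.

\section{System Models and Main Results}\label{sec:model}

The channel $W_S(y|x,s)$ is memoryless and has finite input, state and output alphabets $\X$, $\cS$ and $\Y$. The state $S_t$ has law $P_S$ and is independent of the past and of the input $X_t$. Neither terminal observes it. Hence, given the past and $X_t=x$, the output $Y_t$ has law
\[
W_x=\E\big[W_S(\cdot|x,S)\big].
\]
For $P\in\cP(\X)$ we write $PW=\sum_x P(x)W_x$. A \emph{feedback strategy} is a sequence of maps $f^t\colon\Y^{t-1}\to\X$, $t\in[n]$. It sends $X_t=f^t(Y^{t-1})$.

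\begin{Definition}
A \emph{deterministic} $(n,N,\lambda)$ ID feedback code assigns to each $i\in[N]$ a feedback strategy and a decoding set $\cD_i\subseteq\Y^n$. A \emph{randomized} code assigns an arbitrary distribution on strategies in place of a single strategy. In both cases, the law $\mu_i$ of $Y^n$ under message $i$ must satisfy
\[
\mu_i(\cD_i)\ge 1-\lambda,\qquad \mu_i(\cD_j)\le\lambda\quad\text{for all } j\ne i .
\]
\end{Definition}

The decoding sets are written $\cD_i(s^n)$ in \cite{LZDB}. We drop the argument because the receiver does not know the state.

Let $d\colon\cS\times\cS\to[0,\infty)$ be a distortion function. The sender estimates $S_t$ by $\hat S_t=h^\star(X_t,Y_t)$, where $h^\star(x,y)$ minimizes $\sum_s P_S(s)W_S(y|x,s)d(s,\hat s)$ over $\hat s$. No estimator does better. Indeed, for a given strategy the law of $(S^n,Y^n)$ is $\prod_t P_S(s_t)W_S(y_t|f^t(y^{t-1}),s_t)$, so the posterior of $S_t$ depends only on $(X_t,Y_t)$. Put
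\begin{gather*}
d^\star(x)=\sum_{s,y}P_S(s)W_S(y|x,s)\,d\big(s,h^\star(x,y)\big),\qquad d^\star(P)=\sum_x P(x)d^\star(x),\\
\X_D=\{x\in\X: d^\star(x)\le D\},\qquad \cP_D=\{P\in\cP(\X): d^\star(P)\le D\}.
\end{gather*}
Fix a letter $z$ that minimizes $d^\star$. We assume $D\ge D_{\min}:=d^\star(z)$, so that both sets are nonempty. Writing $\E_i$ for expectation under message $i$, the per-symbol distortion constraint has two forms:
\begin{align}
\E_i\big[d(S_t,\hat S_t)\big]=\E_i\big[d^\star(X_t)\big]&\le D\quad\text{for all } i,t,\tag{E}\label{eq:E}\\
d^\star(X_t)&\le D\quad\text{almost surely, for all } i,t.\tag{L}\label{eq:L}
\end{align}
The letterwise form \eqref{eq:L} is the one imposed on deterministic strategies in \cite[Lemma 21]{LZDB} and in \cite{Gsec}.

\begin{Definition}\label{def:cap}
A rate $R>0$ is \emph{achievable} for a class of codes if, for every $\lambda\in(0,\frac12)$ and all large $n$, the class contains an $(n,N,\lambda)$ code with $N\ge 2^{2^{nR}}$. The \emph{capacity} of the class is the supremum of its achievable rates, or $0$ if there are none. We write $C^d_{ID}(D)$ for the capacity of deterministic codes under \eqref{eq:L}, and $C^r_{ID}(D)$ for that of randomized codes under \eqref{eq:E}.
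\end{Definition}

\begin{Theorem}[{\cite[Theorem 11]{LZDB}}]\label{thm:det}
If the distributions $W_x$, $x\in\X_D$, are not all equal, then
\[
C^d_{ID}(D)=\max_{x\in\X_D}H(W_x).
\]
\end{Theorem}

\begin{Theorem}[{\cite[Theorem 12]{LZDB}}]\label{thm:rand}
If the distributions $PW$, $P\in\cP_D$, are not all equal, then
\[
C^r_{ID}(D)=\max_{P\in\cP_D}H(PW).
\]
\end{Theorem}

For $D\ge\max_x d^\star(x)$ the constraint is void, and we recover the ID feedback capacities of \cite[Theorems 7 and 8]{LZDB}.

\begin{Remark}
The two hypotheses are implicit in \cite{LZDB}, whose proofs use a transmission code with admissible inputs. If one of them fails, the corresponding capacity is $0$. To see this, we check that every letter $x$ that can be sent then has $W_x=W_z$. Under \eqref{eq:L}, or if $D=D_{\min}$, this holds because only letters of $\X_D$ can be sent. Under \eqref{eq:E} with $D>D_{\min}$, it holds because $\cP_D$ contains $\delta_z$ and, for small $\eta>0$, also $(1-\eta)\delta_z+\eta\delta_x$. So all $\mu_i$ coincide, and a code with two messages would give $1-\lambda\le\mu_1(\cD_1)=\mu_2(\cD_1)\le\lambda$.
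\end{Remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Direct Proof of Theorems \ref{thm:det} and \ref{thm:rand}}\label{sec:direct}

\begin{Lemma}\label{lem:color}
Let $K,M$ be positive integers. Let $U$ be a random variable on a finite set $\cU$ such that $\Pr\{U\in\cA\}\le\epsilon$ whenever $|\cA|\le K$. Then there are $2^K$ functions $F_i\colon\cU\to[M]$ with
\[
\Pr\{F_i(U)=F_j(U)\}\le 4(\epsilon+1/M)\quad\text{for all } i\ne j .
\]
\end{Lemma}

\begin{proof}
Choose all values $F_i(u)$ independently and uniformly. For $i\neq j$, let $a_{ij}$ be the probability, over $U$ alone, that $F_i(U)=F_j(U)$. Take independent copies $U_1,\dots,U_K$ of $U$, independent of the functions. Then
\[
\E\big[a_{ij}^K\big]=\Pr\big\{F_i(U_k)=F_j(U_k)\text{ for all }k\big\}=\E\Big[M^{-|\{U_1,\dots,U_K\}|}\Big]\le(\epsilon+1/M)^K .
\]
For the inequality, reveal the copies one at a time. Whatever the earlier ones are, $U_k$ repeats one of them with probability at most $\epsilon$, and otherwise it contributes a factor $1/M$. There are fewer than $4^K$ pairs $(i,j)$, so some choice of the functions has $\sum_{i\ne j}a_{ij}^K\le 4^K(\epsilon+1/M)^K$. Each term obeys the same bound, and we take $K$th roots.
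\end{proof}

Let $\cQ=\{\delta_x: x\in\X_D\}$ for Theorem~\ref{thm:det}, and $\cQ=\cP_D$ for Theorem~\ref{thm:rand}. Each input below is drawn afresh from a member of $\cQ$ that is determined by the message and the past outputs. In the first case the code is therefore deterministic and satisfies \eqref{eq:L}. In the second case it satisfies \eqref{eq:E}. Fix $P\in\cQ$, rates $0<R<R'<H(PW)$, and $\lambda\in(0,\frac12)$. Put $\epsilon=\lambda/9$ and fix $M=2^b\ge1/\epsilon$.

\subsubsection{Coding Scheme}
By hypothesis there are $P_0,P_1\in\cQ$ and $y_0\in\Y$ with $P_0W(y_0)\ne P_1W(y_0)$. To convey a bit $c$, the sender draws $r$ inputs from $P_c$. The receiver decides for the bit $c'$ for which $P_{c'}W(y_0)$ is closest to the observed frequency of $y_0$. By the weak law of large numbers we can fix $r$ so that this fails with probability at most $\epsilon/b$. Any color in $[M]$ can thus be sent in $br$ channel uses with error probability at most $\epsilon$.

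For blocklength $n$, the sender draws the first $m=n-br$ inputs from $P$. Both terminals then know $U=Y^m$. For message $i$, the sender uses the remaining channel uses to send the color $F_i(U)$, with $F_i$ chosen below. The receiver accepts $j$ if the decoded color equals $F_j(U)$.

\subsubsection{Common Randomness Generation}
The law of $U$ is the product distribution $p=(PW)^{\otimes m}$, whatever the message. Let $K=\lceil2^{nR}\rceil$. Every set $\cA\subseteq\Y^m$ with $|\cA|\le K$ satisfies
\[
\Pr\{U\in\cA\}\le\Pr\big\{p(U)>2^{-mR'}\big\}+K2^{-mR'} .
\]
The first term tends to $0$ because $-\frac1m\log p(U)\to H(PW)$ in probability, again by the weak law. The second tends to $0$ because $R<R'$ and $n-m$ is constant. For all large $n$ the sum is at most $\epsilon$, and Lemma~\ref{lem:color} provides colorings $F_i$ for $N=2^K\ge2^{2^{nR}}$ messages.

\subsubsection{Error Analysis}
Let $i$ be sent. It is rejected only if the color is decoded wrongly, which has probability at most $\epsilon$. A message $j\ne i$ is accepted only if the color is decoded wrongly or $F_i(U)=F_j(U)$. This has probability at most $\epsilon+4(\epsilon+1/M)\le\lambda$. Hence every positive rate below $\max_{P\in\cQ}H(PW)$ is achievable.\qed

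\subsection{Converse Proof of Theorems \ref{thm:det} and \ref{thm:rand}}

\begin{Lemma}[after \cite{ADf,GTIT}]\label{lem:count}
If an $(n,N,\lambda)$ code with $\lambda<\frac12$ has $H(\mu_i)\le h$ for all $i$, then
\[
\log N\le 2^{(h+1)/(1-2\lambda)}\,n\log|\Y| .
\]
\end{Lemma}

\begin{proof}
Let $K=2^{(h+1)/(1-2\lambda)}$ and $\cE_i=\{y^n:\mu_i(y^n)\ge1/K\}$, so that $|\cE_i|\le K$. Under message $i$, the nonnegative variable $-\log\mu_i(Y^n)$ has mean at most $h$. Markov's inequality gives $\mu_i(\cE_i^c)\le h/\log K<1-2\lambda$. The sets $\cA_i=\cD_i\cap\cE_i$ therefore satisfy
\[
\mu_i(\cA_i)>\lambda\ge\mu_i(\cA_j)\quad\text{for } j\ne i,
\]
so they are nonempty and distinct. Each can be written as a list of $\lfloor K\rfloor$ words of $\Y^n$, with repetitions allowed. Hence $N\le|\Y|^{nK}$.
\end{proof}

Let $C$ be the maximum in the theorem under consideration. In a deterministic code, $X_t$ is a function of $i$ and $Y^{t-1}$, so the chain rule gives
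\begin{equation}\label{eq:chain}
H(\mu_i)=\sum_{t=1}^n H(Y_t|Y^{t-1})=\sum_{t=1}^n\E_i\big[H(W_{X_t})\big].
\end{equation}
Under \eqref{eq:L} this is at most $nC$. In a randomized code, \eqref{eq:E} says that the law $P_{i,t}$ of $X_t$ under message $i$ lies in $\cP_D$, so
\[
H(\mu_i)\le\sum_{t=1}^n H(Y_t)=\sum_{t=1}^n H(P_{i,t}W)\le nC .
\]
In both cases Lemma~\ref{lem:count} shows that an achievable rate satisfies $R\le C/(1-2\lambda)$ for every $\lambda\in(0,\frac12)$. Thus $R\le C$, and both theorems are proved.\qed

\section{Average Distortion}\label{sec:avg}

We now consider deterministic codes under \eqref{eq:E} and under the still weaker average constraint of \cite[Section IV]{LZDB},
\begin{equation}\tag{A}\label{eq:A}
\frac1{nN}\sum_{i=1}^N\sum_{t=1}^n\E_i\big[d^\star(X_t)\big]\le D .
\end{equation}
For \eqref{eq:A}, \cite[Theorem 24]{LZDB} gives $\max_{x\in\X_D}H(W_x)$ as a lower bound. If $D=D_{\min}$, the three constraints coincide. If all $W_x$ are equal, all capacities are $0$. The next theorem covers the remaining cases. Put
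\[
G(D)=\max_{P\in\cP_D}\sum_x P(x)H(W_x).
\]

\begin{Theorem}\label{thm:avg}
Let $D>D_{\min}$, and suppose that the $W_x$, $x\in\X$, are not all equal. The capacity of deterministic codes under \eqref{eq:A} is $G(D)$. Under \eqref{eq:E} it is $G(D)$ if $H(W_x)>0$ for some $x\in\X_D$, and it is $0$ otherwise.
\end{Theorem}

\begin{proof}
\emph{Direct part under \eqref{eq:A}.} Let $0<R<G(D)$, and let $\cB$ be the set of words $x^k\in\X^k$ with $\sum_t d^\star(x_t)<kD$. For large $k$, this set contains a word with $\sum_t H(W_{x_t})>kR$. To find one, mix a maximizing $P$ with a small multiple of $\delta_z$ and round the probabilities to multiples of $1/k$. For large $k$ it also contains all words $(x,z,\dots,z)$, two of which have different output laws. Fix such a $k$ and regard a frame of $k$ channel uses as one use of a DMC with input alphabet $\cB$. The construction of Section~\ref{sec:direct}, with $\cQ$ the point masses on $\cB$, achieves a rate above $kR$ per frame. We fill any leftover positions with $z$. The resulting codes satisfy \eqref{eq:A} and achieve $R$.

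\emph{Direct part under \eqref{eq:E}.} Let $x_0\in\X_D$ have $H(W_{x_0})>0$, so that $\rho=\max_yW_{x_0}(y)<1$. Before running the code just constructed, send $x_0$ a fixed number $\ell$ of times. Split $\Y^\ell$ into $k$ classes by adding the words one at a time to a class of least current probability. The class $V\in[k]$ of the observed word is known to both terminals, and $\Pr\{V=v\}\le1/k+\rho^\ell$ for every $v$.

The sender now shifts each input frame cyclically by $V$, and both terminals shift each output frame back. The channel is memoryless, so the unshifted inputs and outputs have the same law as before and are independent of $V$. The error probabilities are therefore unchanged. The expected distortion at any position of a frame is at most
\[
\Big(\frac1k+\rho^\ell\Big)\max_{x^k\in\cB}\sum_{t=1}^k d^\star(x_t),
\]
which is below $D$ for large $\ell$. All other positions carry $x_0$ or $z$. So \eqref{eq:E} holds, and the constant prefix does not affect the rate.

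\emph{Converse.} Since \eqref{eq:E} implies \eqref{eq:A}, assume \eqref{eq:A}, and let $\eta>0$. By Markov's inequality, at least $N\eta/(D+\eta)$ messages have a time-averaged input law in $\cP_{D+\eta}$. By \eqref{eq:chain}, these messages have $H(\mu_i)\le nG(D+\eta)$. Lemma~\ref{lem:count}, applied to this subcode, shows that an achievable rate satisfies $R\le G(D+\eta)/(1-2\lambda)$. Let $\lambda,\eta\to0$. Compactness of $\cP(\X)$ gives $G(D+\eta)\to G(D)$, so $R\le G(D)$.

Finally, assume \eqref{eq:E} and $H(W_x)=0$ for all $x\in\X_D$, and fix a message. If $Y^{t-1}$ is almost surely constant, then so is $X_t$. By \eqref{eq:E} this letter lies in $\X_D$, so $Y_t$ is constant too. By induction $H(\mu_i)=0$, and Lemma~\ref{lem:count} gives capacity $0$.
\end{proof}

\begin{Example}\label{ex}
Let $S$ be a fair bit, $d$ the Hamming distortion, $\X=\{0,1,2\}$ and $\Y=\{0,\dots,7\}$. For $x\in\{0,1\}$ let $Y=2x+S$. For $x=2$ let $Y$ be uniform and independent of $S$. The three inputs have distortions $0,0,\frac12$ and output entropies $1,1,3$. For $0<D<\frac12$ we obtain
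\[
C^d_{ID}(D)=1,\qquad G(D)=1+4D,\qquad C^r_{ID}(D)=2+H(D,1-D).
\]
So \eqref{eq:L} cannot be replaced by \eqref{eq:E} in Theorem~\ref{thm:det}, and the lower bound of \cite[Theorem 24]{LZDB} is not tight in general.
\end{Example}

\section{Conclusion and Discussion}\label{sec:concl}

Both halves of the proof ask how much probability a list of $K$ output words can carry. If every list carries little in the first phase, then $2^K$ messages can be identified. If for each message some list carries more than $2\lambda$, then at most $|\Y|^{nK}$ can. Entropy and the distortion constraint serve only to locate the value of $K$ at which this changes.

The converse lets $\lambda\to0$, which is all that the definition of capacity in \cite{LZDB} and in Definition~\ref{def:cap} requires. For Theorem~\ref{thm:det}, the bound also holds at each fixed $\lambda<\frac12$. For $0<\theta<1$ put $h_\theta=\max_{x\in\X_D}\frac1\theta\log\sum_yW_x(y)^{1-\theta}$. Summing over $y_n,\dots,y_1$ in turn gives $\sum_{y^n}\mu_i(y^n)^{1-\theta}\le2^{n\theta h_\theta}$. With $K=2^{n(h_\theta+\theta)}$ in the proof of Lemma~\ref{lem:count}, we get $\mu_i(\cE_i^c)\le K^{-\theta}2^{n\theta h_\theta}=2^{-n\theta^2}$. The rate is thus at most $h_\theta+\theta$, which tends to $\max_{x\in\X_D}H(W_x)$ as $\theta\to0$.

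For Theorem~\ref{thm:rand}, no such strengthening holds in general. Let $D>D_{\min}$ and define $D'>D$ by $(1-\frac\lambda2)D'+\frac\lambda2D_{\min}=D$. Take a code with distortion $D'$ and errors $\lambda/2$, and with probability $\lambda/2$ send $(z,\dots,z)$ instead. The new code satisfies \eqref{eq:E} at level $D$ and has errors at most $\lambda$. Its rate can approach $C^r_{ID}(D')$, which exceeds $C^r_{ID}(D)$ in Example~\ref{ex}.

\end{document}
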